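# Exactly Robust Estimation of Item Parameters via Two Control Items in Item Response Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators in item response theory reduce the bias caused by guessing and careless answering, but they do not remove it. This study shows that in the one-parameter logistic model the asymptotic bias can be removed completely, without a parametric model for the aberrant behavior. We allow any *item-blind* mechanism. It may affect every respondent and depend arbitrarily on ability and on the honest responses, provided that it treats the items symmetrically. Apart from an explicit degenerate case, the data then determine the item parameters up to a projective transformation, and in general no further. Adding one item that is always answered correctly by honest respondents, and one that never is, restores all differences in difficulty. One such item is not enough. With the two controls we construct an estimator that has no hyperparameter. If responses are overwritten exchangeably and some respondents give at least two genuine answers, it is asymptotically normal around the true values, even with far more items than respondents. On clean data it is as efficient as conditional maximum likelihood. At any fixed signal level it attains the minimax rate when a further fraction of the sample is arbitrary. The identification result extends to polytomous Rasch models and fails for almost every two-parameter logistic model.

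## 1 Introduction

Item response theory (IRT) is used because item parameters are meant to carry over from one group of respondents to another. Guessing, fatigue and inattention undermine this property. They vary between groups, they are often related to ability, and the bias they cause does not shrink as the sample grows.

One remedy is to remove or downweight respondents who fit the model poorly (Meijer & Sijtsma, 2001; Hong & Cheng, 2019). Itaya and Hayashi (2025) build the downweighting into the objective function, using density power divergence and $\gamma$-divergence for the one-parameter logistic model (1PLM). Their estimators need no model for the aberrant behavior, but they lose efficiency, deteriorate in long tests and remain biased. In the first setting of their Table 4, the smallest root-mean-square error among six divergence estimators is 0.184 with 500 respondents and again 0.184 with 1000. The C-estimators of Welz (2026) avoid the loss of efficiency, but under contamination they too converge to a pseudo-true value.

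A second remedy is to model the aberrant responses, with a specified mixture component (Ulitzsch et al., 2022) or a prior on the contaminating distribution (Kim, 2026). A third uses items with known answers. These usually serve to screen respondents (Meade & Craig, 2012). Atsusaka and Stevenson (2023) use one to correct a prevalence estimate, and Nakamura and Imai (2026) treat several as noisy measurements of a binary latent status.

We ask whether item parameters can be recovered exactly when the aberrant behavior is unknown, depends on ability, and may affect everyone. Our starting point is that every guessing mechanism simulated by Itaya and Hayashi commutes with permutations of the items. Assuming only this symmetry, we obtain the following results.

1. We determine what is identified: the cross-ratios of the item easiness parameters, unless an explicit family of observable moments vanishes. Two control items, or three calibrated anchor items, then fix the usual scale (Theorem 3.2).
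2. We give an estimator with no asymptotic bias under any exchangeable overwriting of responses, and with the efficiency of conditional maximum likelihood on clean data. With $I$ respondents, $J$ items and an additional arbitrary fraction $\varepsilon$, its largest error has order $\sqrt{\log J/I}+\varepsilon$, which is optimal (Theorems 3.3 and 3.4).
3. For items with $L$ categories, $L$ controls suffice. For generic two-parameter items, no number of controls suffices (Theorems 4.1 and 4.2).

Several ingredients have earlier sources. Keats (1974) connected guessing with projective transformations. Colonius (1977) showed that Keats' model lacks the sufficient statistic required for conditional inference, and Maris and Bechger (2009) found a related indeterminacy in the three-parameter model. Ilagan and Falk (2024) use exchangeability across items to detect bots. The search for moments free of person effects follows Chamberlain (2010) and Bonhomme (2012). On clean data, our pilot estimator is a version of the spectral estimator of Nguyen and Zhang (2022). Maystre and Grossglauser (2015) reweighted a spectral estimator to reach likelihood efficiency in choice models. We know of no earlier exact calibration result for a nonparametric class of aberrant behaviors that may affect all respondents.

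The rest of this section describes the model. Section 2 defines item-blind mechanisms and constructs the estimator. Section 3 treats identifiability, asymptotic properties and optimality. Section 4 analyzes particular guessing scenarios and other IRT models, and Section 5 concludes.

### 1.1 IRT Model

A respondent has ability $\theta$, drawn from an unknown distribution $G$ on $\mathbb R$. Given $\theta$, the *honest* responses $u_1,\dots,u_J\in\{0,1\}$ to $J\ge2$ ordinary items are independent, with success probabilities

$$
P_j(\theta)=1-Q_j(\theta)=\frac{tx_j}{1+tx_j},\qquad t=e^{\theta},\quad x_j=e^{-b_j}.
$$

The usual scale factor is absorbed into the units. The origin of the scale is arbitrary, so the targets are the differences $b_j-b_k$. We write $\operatorname{osc}(h)=\max_jh_j-\min_jh_j$. Thus $\operatorname{osc}(\hat b-b)$ is the largest error in any difference.

The test may also contain *control items* $-$ and $+$, with honest responses $u_-=0$ and $u_+=1$. Let $n$ be the total number of items, and put

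$$
v_j=(v_{j0},v_{j1})=(1,x_j),\qquad v_-=(1,0),\qquad v_+=(0,1).
$$

With $|u|$ denoting the total score, the law of the honest pattern is

$$
q_\theta(u)=\frac{t^{|u|}\,\omega_v(u)}{\prod_j(v_{j0}+tv_{j1})},\qquad \omega_v(u)=\prod_j v_{ju_j}. \tag{1.1}
$$

The products run over all $n$ items. We regard functions on $\{0,1\}^n$ as column vectors and write $[jk]=v_{j1}v_{k0}-v_{j0}v_{k1}$. For ordinary items, $[jk]=x_j-x_k$.

When $u$ is observed, conditioning on the score eliminates $\theta$ (Rasch, 1960). Conditional maximum likelihood (CML) accordingly uses the estimating function $u-\mathbb E[u\mid |u|]$ (Andersen, 1970).

## 2 Robust Estimation

Aberrant responses destroy the sufficiency of the score. This section derives an identity that takes its place and uses it to correct the CML equation.

### 2.1 Item-Blind Mechanisms

We observe a pattern $y$ in place of $u$. A *mechanism* is a measurable family of matrices $K_\theta(y,u)=\Pr(y\mid u,\theta)$. The observed law is

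$$
p=\int K_\theta q_\theta\,dG(\theta).
$$

A matrix $M$ is *equivariant* if $M(\pi y,\pi u)=M(y,u)$ for every permutation $\pi$ of the $n$ items. A mechanism is **item-blind** if every $K_\theta$ is equivariant.

This class includes person-specific guessing and slipping, guessing only on items that would have been failed, and behavior triggered by the honest score. Moreover, suppose that the items are presented in an independent, uniformly random order. Then any rule based on ability, position and the sequence of honest responses is item-blind after averaging over the order.

An important subclass consists of the **overwriting mechanisms**

$$
y_j=g_ju_j+f_j,\qquad (g_j,f_j)\in\{(1,0),(0,0),(0,1)\}.
$$

Here $g_j=1$ marks a genuine response, and otherwise $f_j$ is recorded. Given $\theta$, the $n$ pairs $(g_j,f_j)$ are exchangeable and independent of $u$. Their joint law is otherwise arbitrary. Examples are random guessing, straight-lining and, under random order, running out of time.

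Equivariant matrices form an algebra. It contains the all-ones matrix, the tensor power $A^{\otimes n}$ of each $2\times2$ matrix $A$, and the projection $\Pi_s$ onto patterns of score $s$. By (1.1), $q_\theta$ is a linear combination of the nonzero vectors $\Pi_s\omega_v$, with coefficients bounded in $\theta$. Hence every item-blind mechanism gives $p=M\omega_v$ for some equivariant $M$.

For four distinct items $S=\{j,k,l,m\}$ and a pattern $w$ on the remaining items, define

$$
T_{jklm}(w)=\sum_y p(y)\,(y_j-y_k)(y_l-y_m)\,\mathbf 1\{y_{-S}=w\}.
$$

**Lemma 2.1.** *Let $p=M\omega_v$ with $M$ equivariant. There is a number $c_S(w)$, independent of the ordering of $S$, such that*

$$
T_{jklm}(w)=[jk]\,[lm]\,c_S(w). \tag{2.1}
$$

*Under an overwriting mechanism,*

$$
T_{jklm}(w)=\mathbb E\big[g_jg_l\,(u_j-u_k)(u_l-u_m)\,\mathbf 1\{y_{-S}=w\}\big]. \tag{2.2}
$$

*Proof.* Put $\varphi(u)=\sum_yM(y,u)(y_j-y_k)(y_l-y_m)\mathbf 1\{y_{-S}=w\}$. By equivariance, $\varphi$ changes sign when $u_j,u_k$ are interchanged, and also when $u_l,u_m$ are interchanged. Since the responses are binary,

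$$
\varphi(u)=(u_j-u_k)(u_l-u_m)\,\chi(u_{-S}),
$$

where $\chi$ is the value at $(u_j,u_k,u_l,u_m)=(1,0,1,0)$. Equivariance under permutations of $S$ shows that $\chi$ is the same for every ordering of $S$. Summing against $\omega_v$ gives (2.1), because $\sum_{u_j,u_k}v_{ju_j}v_{ku_k}(u_j-u_k)=[jk]$.

For (2.2), apply the factorization of $\varphi$ with $M=K_\theta$. At $(1,0,1,0)$ we have

$$
(y_j-y_k)(y_l-y_m)=g_jg_l+g_j(f_l-f_m)+(f_j-f_k)(g_l+f_l-f_m).
$$

The last two terms, multiplied by $\mathbf 1\{y_{-S}=w\}$, have mean zero by exchangeability. ∎

Now suppose that both controls are present. For ordinary items $j\ne k$, let $y^{jk}$ be the responses to the other $J-2$ ordinary items, and define

$$
z_{jk}=(y_j-y_-)(y_+-y_k),\qquad N_{jk}(w)=\mathbb E\big[z_{jk}\mathbf 1\{y^{jk}=w\}\big].
$$

Since $[j\,-]=x_j$ and $[+\,k]=1$, Lemma 2.1 gives

$$
N_{jk}(w)\,x_k=N_{kj}(w)\,x_j \tag{2.3}
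$$

for every item-blind mechanism. On clean data $z_{jk}=u_j(1-u_k)$, and (2.3) is Rasch's pairwise identity.

For overwriting mechanisms, (2.2) also gives

$$
N_{jk}(w)\ge0,\qquad \mathbb E z_{jk}=\int\kappa P_jQ_k\,dG,\qquad \kappa(\theta)=\Pr(g_1=g_2=1\mid\theta). \tag{2.4}
$$

We call $\tau=\min_{j\neq k}\mathbb Ez_{jk}$ the *signal level*. It is positive exactly when a respondent has positive probability of giving at least two genuine responses.

### 2.2 Control-Based Robust Estimation

Equation (2.3) remains valid after weighting by any function of $w$ that is symmetric in $j$ and $k$. We choose weights that reproduce CML.

Identify a pattern with its set of ones. Write $x^w=\prod_{l\in w}x_l$, and let $\gamma_r(x)$ be the elementary symmetric polynomial of degree $r$. For $w\subseteq\{1,\dots,J\}\setminus\{j,k\}$ and $r=|w|+1$, define

$$
\alpha_{jk}(w;x)=\frac1{\gamma_r(x)}\sum_{w'}\frac{x^{w'}}{1+|w'\setminus w|}.
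$$

The sum runs over the subsets $w'$ of $\{1,\dots,J\}\setminus\{j,k\}$ of size $r-1$. Clearly $\alpha_{jk}=\alpha_{kj}$. The exchange argument below is related to the sampling formulas of Chen et al. (1994).

**Lemma 2.2.** *(a) For every $u\in\{0,1\}^J$,*

$$
u_j-\mathbb E[u_j\mid|u|]=\sum_{k\ne j}\alpha_{jk}(u^{jk};x)\big\{x_ku_j(1-u_k)-x_ju_k(1-u_j)\big\}.
$$

*(b) We have $\alpha_{jk}(w;\mathbf 1)=1/J$, and for all positive $x,x'$,*

$$
|\log\alpha_{jk}(w;x)-\log\alpha_{jk}(w;x')|\le5\,\|\log x-\log x'\|_\infty .
$$

*Proof.* Let $r=|u|$. Both sides of (a) vanish if $r\in\{0,J\}$. Otherwise, let $u'$ range over sets of size $r$. Their conditional probabilities given the score are $x^{u'}/\gamma_r$.

If $j\in u$, the substitution $u'=w'\cup\{k\}$ turns the right side into

$$
\sum_{u'\not\ni j}\ \sum_{k\in u'\setminus u}\frac{x^{u'}}{\gamma_r\,|u'\setminus u|}=1-\mathbb E[u_j\mid|u|].
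$$

If $j\notin u$, the substitution $u'=w'\cup\{j\}$ turns it into

$$
-\sum_{u'\ni j}\ \sum_{k\in u\setminus u'}\frac{x^{u'}}{\gamma_r\,|u'\setminus u|}=-\mathbb E[u_j\mid|u|],
$$

since $|u\setminus u'|=|u'\setminus u|$. This proves (a).

At $x=\mathbf 1$ the weight depends only on $r$, and (a) reads $1-r/J=(J-r)\alpha$. Hence $\alpha=1/J$. The Lipschitz bound is proved in the Appendix. ∎

The corrected estimating function is

$$
\psi_j(y;x)=\sum_{k\ne j}\alpha_{jk}(y^{jk};x)\,(x_kz_{jk}-x_jz_{kj}),\qquad j=1,\dots,J.
$$

Its components sum to zero. By (2.3), it has mean zero under every item-blind mechanism. By Lemma 2.2, it equals the CML estimating function whenever $(y_-,y_+)=(0,1)$.

With the weights held fixed, the estimating equation is linear in $x$. For an array $\Gamma=(\Gamma_{jk})_{j\ne k}$, put

$$
(\Lambda_\Gamma x)_j=\sum_{k\ne j}(\Gamma_{jk}x_k-\Gamma_{kj}x_j).
$$

Let $\operatorname{sol}(\Gamma)$ be the positive solution of $\Lambda_\Gamma x=0$ with $\sum_jx_j=J$ if there is exactly one, and let it be $\mathbf 1$ otherwise. If all $\Gamma_{jk}>0$, the solution exists and is unique, being proportional to the stationary law of an irreducible Markov chain.

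> **Algorithm 1: Control-Based Robust Estimation**
>
> **Input:** patterns $y_1,\dots,y_I$, including both controls.
>
> 1. Split the respondents into halves $\mathcal I_1,\mathcal I_2$ whose sizes differ by at most one.
> 2. For $s=1,2$, let $\tilde x^{(s)}$ be $\operatorname{sol}$ applied to the averages of $z_{jk}/J$ over $\mathcal I_s$.
> 3. Compute $\hat\Gamma_{jk}=I^{-1}\sum_{s=1}^2\sum_{i\in\mathcal I_s}\alpha_{jk}(y_i^{jk};\tilde x^{(3-s)})\,z_{jk}(y_i)$.
>
> **Output:** $\hat b=-\log\operatorname{sol}(\hat\Gamma)$.

Step 3 is cross-fitting (Chernozhukov et al., 2018). The algorithm solves three linear systems and discards no respondent. Each weight can be computed in $O(J^2)$ operations, as noted in the Appendix.

## 3 Properties of the Robust Estimator

We first determine what any method can learn under item-blind mechanisms, with or without controls. We then analyze Algorithm 1 and show that its rate cannot be improved.

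### 3.1 Identifiability

In this subsection $n\ge4$, the difficulties are distinct, and either control may be present or absent. All brackets $[jk]$ with $j\ne k$ are therefore nonzero. Lemma 2.1 implies the linear equations

$$
[jl]\,[km]\,T_{jklm}(w)=[jk]\,[lm]\,T_{jlkm}(w). \tag{3.1}
$$

Let $\mathcal V(v)$ be the space of real vectors $p$ satisfying all of them. The next lemma shows that no further linear restrictions exist. In algebraic terms it concerns closures of projective orbits of $n$ points on a line (see Kapranov, 1993). We give a direct proof.

**Lemma 3.1.** *The space $\mathcal V(v)$ equals $\{M\omega_v: M\text{ equivariant}\}$ and has dimension $\sum_{s=0}^n\{1+s(n-s)\}$.*

*Proof.* The second space lies in the first by Lemma 2.1. Both are direct sums over scores, since each equation (3.1) involves only patterns of score $|w|+2$. Fix a pattern $y^\circ$ of score $s$. Let $\mathcal B$ consist of $y^\circ$ and the $s(n-s)$ patterns obtained from it by interchanging a one and a zero.

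Let $y\notin\mathcal B$ have score $s$. Choose $(j,k,l,m)$ on which $y$ equals $(1,1,0,0)$ and $y^\circ$ equals $(0,0,1,1)$. In (3.1) with $w=y_{-S}$, the coefficient of $p(y)$ is $\pm[jk][lm]\neq0$. Every other pattern in that equation is closer to $y^\circ$ in Hamming distance. By induction, the values on $\mathcal B$ determine $p\in\mathcal V(v)$ at score $s$. So the score-$s$ part of $\mathcal V(v)$ has dimension at most $|\mathcal B|$.

Conversely, the vector $\Pi_sA^{\otimes n}\omega_v$ has entry $\prod_k(Av_k)_{y_k}$ at each pattern $y$ of score $s$. Given $j,l$ with $y_j^\circ=1$ and $y_l^\circ=0$, choose $A$ with nonzero rows such that $(Av_j)_1=(Av_l)_0=0$. On $\mathcal B$, the resulting vector is nonzero exactly at the pattern obtained by interchanging $j$ and $l$. A generic $A$ gives a vector that is nonzero at $y^\circ$. These $|\mathcal B|$ vectors are linearly independent. ∎

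Call $p$ *informative* if some $T_{jklm}(w)$ is nonzero. Call $x'$ *compatible* with $p$ if it generates $p$ under some ability distribution and some item-blind mechanism. Call $x'$ *projectively equivalent* to $x$ if there is an invertible $A$ with $v'_j\propto Av_j$ for all $n$ items, including any controls.

**Theorem 3.2.** *Let $p$ be generated by $x$, $G$ and an item-blind mechanism $K$.*

*(a) If $p$ is informative, every compatible $x'$ is projectively equivalent to $x$. In particular, all differences $b_j-b_k$ are identified if both controls are present, and $b$ is identified if three of its entries are known.*

*(b) Suppose that all entries of $K_\theta$ are positive for a set of $\theta$ of positive probability. Then every projectively equivalent $x'$ sufficiently close to $x$ is compatible, with the same $G$. If $p$ is not informative, this holds for every $x'$ sufficiently close to $x$.*

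*(c) Under the assumption of (b), if either control is absent and no difficulty is known, no difference $b_j-b_k$ with $j\ne k$ is identified, even when $G$ is known.*

*Proof.* (a) Call a four-element set $S$ *active* if $c_S(w)\ne0$ for some $w$. By (2.1), $T_{jklm}(w)\neq0$ for every ordering of such an $S$, and

$$
\frac{T_{jklm}(w)}{T_{jlkm}(w)}=\frac{[jk][lm]}{[jl][km]} .
$$

Equation (2.1) also holds for a compatible $v'$. So the four vectors $v'_j$, $j\in S$, are pairwise nonproportional and have the same cross-ratio as the $v_j$. Therefore one projective transformation maps $v_j$ to $v'_j$ for all $j\in S$. It is determined by any three of these items.

Fix $S=\{j,k,l,m\}$ and $w$ with $T_{jklm}(w)\ne0$, and let $h\notin S$. Every function $\phi$ on $\{0,1\}$ is affine, so

$$
(y_l-y_m)\phi(y_h)+(y_m-y_h)\phi(y_l)+(y_h-y_l)\phi(y_m)=0 .
$$

Take $\phi=\mathbf 1\{\cdot=w_h\}$. Multiply by $y_j-y_k$ and by the indicator that $y$ agrees with $w$ outside $S\cup\{h\}$, and take expectations. The first term becomes $T_{jklm}(w)\ne0$, so one of the sets $\{j,k,m,h\}$ and $\{j,k,h,l\}$ is active. That set shares three items with $S$ and hence has the same transformation. Thus a single $A$ works for every item.

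If both controls are present, $A$ is diagonal and $x'\propto x$. If $A$ fixes three distinct points, it is a multiple of the identity.

(b) Projective equivalence multiplies both sides of each equation (3.1) by a common nonzero factor. If $p$ is not informative, both sides vanish for every $v'$. In either case $p\in\mathcal V(v')$.

Let $q'_\theta$ be the honest law under $x'$, and put $p'=\int K_\theta q'_\theta\,dG$. Then $p'\in\mathcal V(v')$, and $p'\to p$ as $x'\to x$. Choose $\Theta_0$ with $G(\Theta_0)>0$ on which the entries of $K_\theta$ are bounded away from zero, and put $\bar q'=\int_{\Theta_0}q'_\theta\,dG$.

By (1.1), $\bar q'$ is the image of $\omega_{v'}$ under an invertible diagonal equivariant matrix. By Lemma 3.1, the linear map $M\mapsto M\bar q'$ on equivariant matrices therefore has range $\mathcal V(v')$ and constant rank near $x$. The map is continuous in $x'$, and so its pseudoinverse is too. Hence $p-p'=M\bar q'$ for an equivariant $M$ that tends to zero as $x'\to x$.

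Put $\tilde M=(\mathrm{Id}-2^{-n}\mathbf 1\mathbf 1^\top)M$. This matrix is equivariant and has zero column sums. Also $\tilde M\bar q'=p-p'$, because the entries of $p-p'$ sum to zero. For $x'$ close to $x$,

$$
K'_\theta=K_\theta+\mathbf 1\{\theta\in\Theta_0\}\tilde M
$$

is thus an item-blind mechanism, and $\int K'_\theta q'_\theta\,dG=p$.

(c) Apply (b) with small $\lambda>0$. Take $x'_j=x_j+\lambda$ if item $-$ is absent, and $x_j'=x_j/(1+\lambda x_j)$ if item $+$ is absent. Each transformation fixes the other control and changes every ratio $x_j/x_k$. ∎

Uninformative laws are exceptional. By (2.2), an overwriting mechanism gives

$$
\sum_wT_{jklm}(w)=\int\kappa\,(P_j-P_k)(P_l-P_m)\,dG,
$$

which is nonzero unless $\kappa=0$ almost surely. More generally, suppose that a fixed item-blind behavior affects a random fraction of the respondents. Each moment is affine in that fraction, and some moment is nonzero when the fraction is zero. So identification with two controls can fail at no more than one prevalence.

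The proof of (a) is constructive. Replace the moments by sample means, and at each step use the available moment of largest absolute value. With probability tending to one, this selects one of finitely many valid formulas, each smooth at $p$. For fixed $J$, the identified parameters are therefore $\sqrt I$-consistently estimable under every informative item-blind mechanism.

### 3.2 Asymptotic Properties

We now assume that both controls are present, and we allow tied difficulties. For a positive vector $\xi$, put

$$
\Gamma_{jk}(\xi)=\sum_w\alpha_{jk}(w;\xi)N_{jk}(w).
$$

Call an array $\Gamma$ *balanced* if $\Gamma_{jk}x_k=\Gamma_{kj}x_j$ at the true $x$. By (2.3), every $\Gamma(\xi)$ is balanced. A balanced array defines a symmetric matrix $H_\Gamma$ through

$$
(H_\Gamma\rho)_j=\sum_{k\ne j}\Gamma_{jk}x_k(\rho_j-\rho_k)=-\big(\Lambda_\Gamma(x\circ\rho)\big)_j, \tag{3.2}
$$

where $\circ$ is the entrywise product. Write $H=H_{\Gamma(x)}$, let $H^\dagger$ be its pseudoinverse, and set

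$$
\mathrm{IF}(y)=-H^\dagger\psi(y;x).
$$

**Theorem 3.3.** *Let $\operatorname{osc}(b)\le B$. Let $p$ arise from any $G$ and any overwriting mechanism with signal level $\tau>0$. Suppose that $y_1,\dots,y_I$ are independent with law $(1-\varepsilon)p+\varepsilon p^*$, where $p^*$ is arbitrary. For $0<\delta<1$, put*

$$
\eta=\sqrt{\log(2J/\delta)/I}+\varepsilon .
$$

*There are $c_0,C>0$, depending only on $B$, for which Algorithm 1 has the following properties.*

*(a) If $\eta\le c_0\tau$, then with probability at least $1-\delta$,*

$$
\operatorname{osc}(\hat b-b)\le C\eta/\tau .
$$

*(b) If also $\varepsilon=0$, then with probability at least $1-\delta$,*

$$
\operatorname{osc}\Big(\hat b-b-\frac1I\sum_{i=1}^I\mathrm{IF}(y_i)\Big)\le C\eta^2/\tau^2 .
$$

*(c) Consider any sequence of such models with $B$ fixed, $\varepsilon=0$ and $\log J=o(\tau^2\sqrt I)$. For $j\ne k$ and $\sigma_{jk}^2=\operatorname{Var}(\mathrm{IF}_j-\mathrm{IF}_k)$,*

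$$
\sqrt I\,\big\{(\hat b_j-\hat b_k)-(b_j-b_k)\big\}/\sigma_{jk}\rightsquigarrow\mathcal N(0,1).
$$

*(d) If $y=u$ almost surely, then $H$ is the Fisher information of the conditional likelihood and $\operatorname{Cov}(\mathrm{IF})=H^\dagger$. Thus the estimated differences have the same asymptotic covariance as those of CML.*

*Proof.* Below, $c$ and $C$ denote positive constants depending only on $B$, and $c_0$ is taken small enough. Shift the scale so that $\sum_jx_j=J$. This leaves $\psi$ and $H$ unchanged and gives $\|\log x\|_\infty\le B$.

Call $\xi$ *admissible* if $\|\log\xi\|_\infty\le B+1$. Since $P_jQ_k\le e^{2B}P_lQ_m$, (2.4) gives $\tau\le\mathbb Ez_{jk}\le e^{2B}\tau$. Lemma 2.2(b) and $N_{jk}(w)\ge0$ then give, for admissible $\xi$,

$$
c/J\le\alpha_{jk}(w;\xi)\le C/J,\qquad c\tau/J\le\Gamma_{jk}(\xi)\le C\tau/J. \tag{3.3}
$$

*Step 1: stability.* Let $\Gamma$ be balanced, with all $\Gamma_{jk}x_k\ge c\tau/J$. At a largest coordinate of $\rho$, the entry of $H_\Gamma\rho$ is at least $(c\tau/J)\sum_k(\max\rho-\rho_k)$. At a smallest coordinate it is at most $-(c\tau/J)\sum_k(\rho_k-\min\rho)$. Subtracting,

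$$
2\|H_\Gamma\rho\|_\infty\ge c\tau\operatorname{osc}(\rho). \tag{3.4}
$$

Suppose that $|\Gamma'_{jk}-\Gamma_{jk}|\le C\eta/J$ for all $j\ne k$. Then $\Gamma'$ has positive entries. Write $\operatorname{sol}(\Gamma')=x\circ\rho$. By (3.2),

$$
H_\Gamma\rho=\Lambda_{\Gamma'-\Gamma}(x\circ\rho),
$$

so (3.4) gives $\operatorname{osc}(\rho)\le C(\eta/\tau)\max\rho$. The normalization implies $\min\rho\le1\le\max\rho$, and hence $\max\rho\le1+\operatorname{osc}(\rho)$. It follows that

$$
\|\rho-\mathbf 1\|_\infty\le C\eta/\tau. \tag{3.5}
$$

*Step 2: proof of (a).* We have $|z_{jk}|\le1$, and contamination changes its mean by at most $2\varepsilon$. Apply Hoeffding's inequality and a union bound over pairs. With probability at least $1-\delta/3$, both pilot arrays lie entrywise within $C\eta/J$ of $\Gamma(\mathbf 1)$. By Step 1, the pilots are then admissible and satisfy

$$
\|\log\tilde x^{(s)}-\log x\|_\infty\le C\eta/\tau. \tag{3.6}
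$$

Put $\tilde\Gamma=\sum_s(|\mathcal I_s|/I)\,\Gamma(\tilde x^{(3-s)})$, which is balanced. Condition on one half of the sample. If its pilot is admissible, the summands from the other half are independent and bounded by $C/J$. Hence, outside a further event of probability $\delta/3$,

$$
|\hat\Gamma_{jk}-\tilde\Gamma_{jk}|\le C\eta/J\qquad\text{for all }j\ne k. \tag{3.7}
$$

Write $\operatorname{sol}(\hat\Gamma)=x\circ\rho$. Step 1 gives (3.5), and $\hat b-b=-\log\rho$ proves (a).

*Step 3: proof of (b).* By (3.6) and Lemma 2.2(b), replacing $x$ by a pilot changes each weight by a relative amount at most $C\eta/\tau$. With (3.3) and (3.7), this gives $|\hat\Gamma_{jk}-\Gamma_{jk}(x)|\le C\eta/J$.

Let $\bar\psi$ be the sample mean of $\psi(y_i;x)$. The $j$th entry of $\Lambda_{\hat\Gamma}x-\bar\psi$ is an average of terms

$$
\sum_{k\ne j}\{\alpha_{jk}(y^{jk};\tilde x)-\alpha_{jk}(y^{jk};x)\}(x_kz_{jk}-x_jz_{kj}).
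$$

Given the half that produced $\tilde x$, these terms are independent. They are centered by (2.3), and bounded by $C\eta/\tau$ when that pilot satisfies (3.6). Thus $\|\Lambda_{\hat\Gamma}x-\bar\psi\|_\infty\le C\eta^2/\tau$ outside a third event of probability $\delta/3$. Now

$$
0=\Lambda_{\hat\Gamma}(x\circ\rho)=\Lambda_{\hat\Gamma}x-H(\rho-\mathbf 1)+\Lambda_{\hat\Gamma-\Gamma(x)}\big(x\circ(\rho-\mathbf 1)\big),
$$

and the last term also has sup norm at most $C\eta^2/\tau$.

By (3.4), the kernel of $H$ consists of the constant vectors. Since the entries of $\bar\psi$ sum to zero, $HH^\dagger\bar\psi=\bar\psi$. Applying (3.4) once more yields $\operatorname{osc}(\rho-\mathbf 1-H^\dagger\bar\psi)\le C\eta^2/\tau^2$. Finally, $\|\log\rho-(\rho-\mathbf 1)\|_\infty\le C\eta^2/\tau^2$ by (3.5).

*Step 4: proof of (c) and (d).* By (3.3), $\|\psi\|_\infty\le C$. Hence (3.4) gives

$$
\max_y\operatorname{osc}(\mathrm{IF}(y))\le C/\tau. \tag{3.8}
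$$

For $x'=e^{-b'}$, (3.2) gives $\mathbb E\psi(y;x')=-H_{\Gamma(x')}(e^{b-b'}-\mathbf 1)$. Its derivative at $b'=b$ is $H$.

The identity $\mathbb E_b\,\psi(y;e^{-b})=0$ holds for all $b$, with $G$ and the mechanism fixed. Differentiate it, using $\partial\log q_\theta(u)/\partial b_j=P_j(\theta)-u_j$. With $u$ and $P(\theta)$ restricted to the ordinary items, we obtain

$$
\mathbb E\big[\psi\,(u-P(\theta))^\top\big]=H. \tag{3.9}
$$

Since $H^\dagger H=\mathrm{Id}-\mathbf 1\mathbf 1^\top/J$, it follows that $\mathbb E[(\mathrm{IF}_j-\mathrm{IF}_k)(u_j-P_j(\theta))]=-1$. The Cauchy–Schwarz inequality gives $\sigma_{jk}\ge2$. By (3.8), the centered summands are uniformly $o(\sqrt I)$, so Lindeberg's theorem applies. The remainder in (b) is $o_P(I^{-1/2})$, which proves (c).

If $y=u$, then $\psi=u-\mathbb E[u\mid|u|]$. It has mean zero given $(\theta,|u|)$, and $u-P(\theta)-\psi$ is a function of $(\theta,|u|)$. So (3.9) reduces to $H=\mathbb E\psi\psi^\top$, which is the conditional information. Therefore $\operatorname{Cov}(\mathrm{IF})=H^\dagger HH^\dagger=H^\dagger$. ∎

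### 3.3 Influence Function and Optimality

Step 4 shows that $\mathrm{IF}$ is the influence function associated with $\psi$. By (3.8), the gross-error sensitivity of every estimated difference is at most $C/\tau$, whatever the test length.

Itaya and Hayashi (2025) found that their estimators amplify the influence of the all-correct and all-incorrect patterns. Here those patterns have influence zero. Indeed, every $z_{jk}$ vanishes, whether the controls are answered honestly or in the same way as all other items.

The next theorem gives the matching lower bound. Its contamination part follows the argument of Chen et al. (2018).

**Theorem 3.4.** *Let $B\ge1$ and $0<\tau\le1/8$. For every estimator $\check b$ there is a model as in Theorem 3.3, with signal level at least $\tau$, under which*

$$
\operatorname{osc}(\check b-b)\ge c\min\Big\{1,\ \sqrt{\frac{\log J}{\tau I}}+\frac\varepsilon\tau\Big\}
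$$

*with probability at least $1/4$. Here $c>0$ is an absolute constant.*

*Proof.* Let $\theta=0$. With probability $8\tau$ a respondent is fully honest, and otherwise all responses are fair coin tosses. For $0<\Delta\le1$, let $p_0$ correspond to $b=0$, and let $p_l$ correspond to $b_j=\Delta\mathbf 1\{j=l\}$ for $l=1,\dots,J$. The signal level is at least $\tau$, because $P_jQ_k\ge1/8$. These parameters are at least $\Delta$ apart in $\operatorname{osc}$. By convexity,

$$
\mathrm{KL}(p_l\|p_0)\le8\tau\cdot\Delta^2/8=\tau\Delta^2,\qquad \mathrm{TV}(p_l,p_0)\le8\tau\cdot\Delta/4=2\tau\Delta .
$$

First take $p^*=p$ and $\Delta^2=\min\{1,\log J/(16\tau I)\}$. We use Theorem 2.5 of Tsybakov (2009). It states that if $J+1$ hypotheses are $\Delta$ apart, and their sample laws have divergence at most $(\log J)/16$ from that of the first, then every estimator has error at least $\Delta/2$ under one of them with probability at least

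$$
\frac{\sqrt J}{1+\sqrt J}\Big(\frac78-\frac1{\sqrt{8\log J}}\Big)\ge\frac14 .
$$

Next, for $\varepsilon>0$, take $\Delta=\min\{1,\varepsilon/(2\tau)\}$. The vector $(1-\varepsilon)\max(p_0,p_1)$ has total mass at most $1-\varepsilon^2$. Any probability vector dominating it is an $\varepsilon$-contamination of both $p_0$ and $p_1$. Under one of them, the error is at least $\Delta/2$ with probability at least $1/2$. The larger of the two bounds gives the claim. ∎

For fixed $\tau$ and $B$, Algorithm 1 is therefore minimax rate-optimal in $I$, $J$ and $\varepsilon$ simultaneously. Its contamination term $\varepsilon/\tau$ is optimal in $\tau$ as well.

## 4 Analysis of Particular Settings

### 4.1 Guessing Scenarios

Itaya and Hayashi (2025) consider two guessing scenarios. In the first, a fraction Prev. of the respondents guess on each item with probability Sev. In the second, each response is a guess with probability $R(\theta)$. Both are overwriting mechanisms, with

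$$
\kappa=1-\mathrm{Prev.}+\mathrm{Prev.}\,(1-\mathrm{Sev.})^2\qquad\text{and}\qquad\kappa(\theta)=(1-R(\theta))^2,
$$

respectively. Theorem 3.3 covers all of their settings once two controls, subject to the same guessing, are added. The success probability of a guess need not be known.

Their mechanisms also have positive entries. By Theorem 3.2(c), without controls the same data law arises from other difficulty differences, the same normal ability distribution and another item-blind mechanism. No choice of divergence or hyperparameter can therefore give consistency over the item-blind class.

Screening on the controls does not achieve the correction. Let $\theta=0$, $x_1=3$ and $x_2=1/3$, and replace each response independently by a coin toss with probability $1/2$. Items $1,2,-,+$ then have success probabilities $5/8,\ 3/8,\ 1/4,\ 3/4$. The CML estimate of $x_1/x_2=9$ converges to $25/9$. By independence, it still does so after everyone who misanswers a control is removed. In contrast,

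$$
\frac{\mathbb Ez_{12}}{\mathbb Ez_{21}}=\frac{(3/8)^2}{(1/8)^2}=9 .
$$

### 4.2 Polytomous Items

Let the items have $L$ categories, with

$$
\Pr(u_j=c\mid\theta)=P_{jc}=t_cx_{jc}/Z_j,\qquad Z_j=\textstyle\sum_ct_cx_{jc}.
$$

Here $x_{jc}>0$, and $\theta=(t_1,\dots,t_L)$ is a positive vector with any distribution (Rasch, 1961). This includes the partial credit and rating scale models. Item-blind mechanisms are defined as before. They now include person-specific recoding of the categories, as in acquiescent or extreme responding.

Add controls $o_1,\dots,o_L$, where $o_c$ has honest response $c$. Let $U_j,Y_j\in\{e_1,\dots,e_L\}$ be the indicator vectors of the honest and observed responses. Overwriting means $Y_j=g_jU_j+F_j$, where $F_j$ is zero if $g_j=1$ and an indicator vector otherwise. The pairs $(g_j,F_j)$ satisfy the same conditions as in Section 2.1.

Let $D_{jc}$ be the determinant of $(Y_{o_1},\dots,Y_{o_L})$ with column $c$ replaced by $Y_j$. Let $\mathbf N_{jk}$ be the $L\times L$ matrix whose column $c$ is $\mathbb E[D_{jc}(Y_{o_c}-Y_k)]$.

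**Theorem 4.1.** *For ordinary items $j\neq k$, put $\rho_c=x_{kc}/x_{jc}$. Every item-blind mechanism gives $\mathbf N_{jk}\rho=0$. Under an overwriting mechanism that leaves at least $L$ genuine responses with positive probability, $\rho$ spans the kernel of $\mathbf N_{jk}$. The item parameters are then identified up to the rescalings $x_{jc}\mapsto\lambda_j\mu_cx_{jc}$ already present in the clean model.*

*Proof.* Fix $\theta$, and write $P_l=(P_{lc})_c$, so that $P_{o_c}=e_c$. Equivariant matrices are symmetric tensors in the space of $L\times L$ matrices. By polarization they are spanned by the powers $A^{\otimes n}$. It therefore suffices to prove the first claim for the signed measure $\bigotimes_lAP_l$.

Write $Y_{o_c}-Y_k=Y_{o_c}(\mathbf 1^\top Y_k)-Y_k(\mathbf 1^\top Y_{o_c})$. By multilinearity, column $c$ equals a factor not depending on $c$ times

$$
P_{jc}\big\{Ae_c\,(\mathbf 1^\top AP_k)-AP_k\,(\mathbf 1^\top Ae_c)\big\}.
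$$

Since $\sum_c\rho_cP_{jc}e_c=(Z_k/Z_j)P_k$, the $\rho$-weighted sum of the columns vanishes.

For overwriting, condition on $(\theta,u)$. If $u_j\neq c$, two items in $D_{jc}$ have the same honest response. Interchanging them shows that the conditional mean of $D_{jc}(Y_{o_c}-Y_k)$ is zero.

If $u_j=c$, label the items in $D_{jc}$ by $1,\dots,L$, so that its columns are $g_le_l+F_l$, and expand the determinant. Terms with two or more $F$ columns contribute zero by exchangeability. The terms with one $F$ column are $\sum_l(F_l)_l\prod_{l'\ne l}g_{l'}$. By exchangeability they contribute the same as $(1-g_1)g_2\cdots g_L$. Adding the term $g_1\cdots g_L$, we may replace $D_{jc}$ by $g_2\cdots g_L$. Exchangeability of the two remaining items lets us replace $Y_{o_c}-Y_k$ by $g_k(e_c-U_k)$.

Thus column $c$ equals $\mathbb E[\kappa_LP_{jc}(e_c-P_k)]$, where $\kappa_L(\theta)$ is the probability that $L$ given responses are all genuine. For any vector $h$,

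$$
\mathbf N_{jk}(h\circ\rho)=\mathbb E\Big[\kappa_L\frac{Z_k}{Z_j}\big(\operatorname{diag}P_k-P_kP_k^\top\big)\Big]h .
$$

The matrix on the right is positive semidefinite, and its kernel consists of the constant vectors. So $\rho$ is determined up to a factor for every pair of items, which gives the last claim. ∎

Suppose instead that any fixed item-blind behavior affects a random fraction of the respondents. Some minor of $\mathbf N_{jk}$ of order $L-1$ is a polynomial in that fraction, of degree at most $L-1$, that is nonzero at zero. Hence $\rho$ is identified up to a factor at all but at most $L-1$ prevalences.

### 4.3 The Two-Parameter Logistic Model

Itaya and Hayashi (2025) name the two-parameter logistic model (2PLM) as a target for extension. Exact robustness is generally impossible there. The proof adapts the linear-independence argument of Chamberlain (2010).

**Theorem 4.2.** *Let $P_j(\theta)=1/(1+e^{-a_j(\theta-b_j)})$, let $G$ have a density, and include any number of controls. Suppose that distinct sets of ordinary items of equal size have distinct sums of $a_j$, as holds for almost every $a$. Let the item-blind mechanism satisfy the positivity assumption of Theorem 3.2(b). Then every $(a',b')$ sufficiently close to $(a,b)$ generates the same observed law, with the same $G$ and some item-blind mechanism.*

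*Proof.* Define $q'_\theta$, $p'$ and $\Theta_0$ as in the proof of Theorem 3.2(b). Below, $u$ and $u'$ range over honest patterns.

Within one score, the functions $\theta\mapsto q'_\theta(u)$ are multiples of exponentials with distinct exponents, divided by a common positive function. A nontrivial exponential sum has finitely many zeros, so these functions are linearly independent in $L^2(\Theta_0,G)$. Inverting their Gram matrix gives functions $h_u$, uniformly bounded for $(a',b')$ near $(a,b)$, with

$$
\int_{\Theta_0}h_u(\theta)\,q'_\theta(u')\,dG=\mathbf 1\{u=u'\}\qquad\text{whenever }|u'|=|u|.
$$

Define the equivariant matrices

$$
M_u=\int K_\theta\{q_\theta(u)-q'_\theta(u)\}\,dG,\qquad M(\theta)=\mathbf 1\{\theta\in\Theta_0\}\sum_uh_u(\theta)M_u\Pi_{|u|}.
$$

Then $\int M(\theta)q'_\theta\,dG=\sum_uM_u(\cdot,u)=p-p'$. Also $M(\theta)\to0$ uniformly in $\theta$ as $(a',b')\to(a,b)$. So $K_\theta+(\mathrm{Id}-2^{-n}\mathbf 1\mathbf 1^\top)M(\theta)$ is the required mechanism. ∎

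## 5 Conclusion and Future Directions

In the 1PLM, item-blind aberrant behavior generally costs exactly two degrees of freedom beyond the origin of the scale, however complicated the behavior is. Two control items recover them. Under exchangeable overwriting, Algorithm 1 then has no asymptotic bias and needs no tuning. Its influence function is bounded uniformly in the test length, and on clean data it loses nothing asymptotically against CML.

The symmetry assumption has content. It excludes behavior directed at particular items, such as item preknowledge, and it requires that the controls be treated like the other items. Theorem 3.3(a) bounds the damage when a fraction $\varepsilon$ of the respondents violate it. Our constants have not been optimized, and we report no simulations.

Three questions remain open: the exact dependence of the sampling error on $\tau$, efficient estimation when aberrant responses are present, and the extension to incomplete designs.

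## Appendix: The Lipschitz Bound in Lemma 2.2

All gradients below are taken with respect to $\log x$. It suffices to show that $\|\nabla\log\alpha_{jk}\|_1\le5$.

For any finite set of positive variables, Newton's inequalities imply that $(s+1)\gamma_{s+1}/\gamma_s$ is nonincreasing in $s$. Hence so is $\gamma_{s+1}/\gamma_s$.

Draw a subset of size $s$ with probability proportional to the product of its variables. The probability that it contains $l$ is $\pi_l(s)=\partial\log\gamma_s/\partial\log x_l$. The corresponding odds are $x_l\gamma_{s-1}(x_{-l})/\gamma_s(x_{-l})$, so $\pi_l(s)$ is nondecreasing in $s$. Since $\sum_l\pi_l(s)=s$,

$$
\|\nabla\log(\gamma_s/\gamma_{s-1})\|_1=1. \tag{A.1}
$$

Let $\gamma'_s$ be the elementary symmetric polynomials in the variables other than $x_j$ and $x_k$, with $\gamma'_s=0$ for $s$ out of range. Draw $w'$ of size $r-1$ from these items as above, and put $X=|w'\setminus w|$. Then

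$$
\alpha_{jk}(w;x)=\frac{\gamma'_{r-1}}{\gamma_r}\,\mu,\qquad\mu=\mathbb E\frac1{1+X}.
$$

For the first factor,

$$
\frac{\gamma_r}{\gamma'_{r-1}}=\frac{\gamma'_r}{\gamma'_{r-1}}+x_j+x_k+x_jx_k\frac{\gamma'_{r-2}}{\gamma'_{r-1}} .
$$

By (A.1), each nonzero summand has a logarithmic gradient of $\ell_1$ norm at most 3. The same therefore holds for the sum.

For the second factor,

$$
\frac{\partial\mu}{\partial\log x_l}=\operatorname{Cov}\Big(\mathbf 1\{l\in w'\},\frac1{1+X}\Big).
$$

Let $\bar w$ be the complement of $w$ among the $J-2$ items. Given $X=m$, the sets $w'\cap\bar w$ and $w'\cap w$ are samples of the type above, of sizes $m$ and $r-1-m$. Thus $\Pr(l\in w'\mid X)$ is nondecreasing in $X$ for $l\in\bar w$, and nonincreasing for $l\in w$. The covariances are accordingly nonpositive on $\bar w$ and nonnegative on $w$. Summing them gives

$$
\|\nabla\mu\|_1=-2\operatorname{Cov}\Big(X,\frac1{1+X}\Big)=2(\mu\,\mathbb EX-1+\mu). \tag{A.2}
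$$

The law of $X$ is

$$
\Pr(X=m)=\gamma_m(x_{\bar w})\,\gamma_{r-1-m}(x_w)/\gamma'_{r-1}, \tag{A.3}
$$

and its support is an interval of integers starting at zero. By Newton's inequalities, $\nu(m)=(m+1)\Pr(X=m+1)/\Pr(X=m)$ is nonincreasing on the support. Also $\mathbb E\nu(X)=\mathbb EX$. Two nonincreasing functions of $X$ have nonnegative covariance, so

$$
\mu\,\mathbb EX\le\mathbb E\frac{\nu(X)}{1+X}=\Pr(X\ge1)\le1 .
$$

Now (A.2) gives $\|\nabla\log\mu\|_1\le2$. Adding the bounds for the two factors proves the claim. ∎

Formula (A.3) and the usual recursion for elementary symmetric polynomials also evaluate each weight in $O(J^2)$ operations.
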